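# Robust Policy Mirror Descent and the Biased Random Walk Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a controller can raise the stationary probability $p$ of a target in an undirected graph, when each step of the random walk is handed to it with probability $\epsilon$. Azar, Broder, Karlin, Linial and Phillips conjectured in 1992 that $p^{1-\epsilon}$ is always attainable. The literal statement fails on stars, and its amended form $p^{1-\epsilon+o(1)}$ was known only for restricted classes of graphs. We prove it for every graph, by showing that both $2^{-\epsilon}p^{1-\epsilon}$ and $\min\{p^{1-\epsilon},1/9\}$ are attainable. The proof runs robust policy mirror descent on an auxiliary decision process whose ambiguity sets are the edges of the graph, and the exponent $1-\epsilon$ arises as its linear rate of convergence. We then determine the optimal exponent for small $p$, which is better than conjectured. For instance, when $\epsilon=1/4$ the best guarantee is of order $p^{1/3}$. The guarantees extend to walks driven by an adversarially imperfect random source.

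## 1 Introduction

Our subject is the problem of steering a random walk with a small amount of control. Let $\mathcal S$ be a finite set, and let $w:\mathcal S\times\mathcal S\to\mathbb R_+$ be symmetric weights whose support is a connected graph. Write $N(x)=\{y:w(x,y)>0\}$, $w(x)=\sum_y w(x,y)$ and $|w|=\sum_x w(x)$. The random walk, its stationary distribution and its stationary edge distribution are

$$
\pi_w(y|x)=\frac{w(x,y)}{w(x)},\qquad \mu_w(x)=\frac{w(x)}{|w|},\qquad \nu_w(x,y)=\frac{w(x,y)}{|w|}.
$$

Unit weights give the simple random walk, and every finite irreducible reversible Markov chain has this form. We write $\Delta_X$ for the distributions on a set $X$. Logarithms are natural.

**Definition 1.1 (Biased walk).** For $\epsilon\in(0,1)$, an $\epsilon$-biased walk is a kernel $(1-\epsilon)\pi_w+\epsilon B$ with $B(\cdot|x)\in\Delta_{N(x)}$ for all $x$. Equivalently, it is a kernel $\pi$ that moves along edges and satisfies $\pi\ge(1-\epsilon)\pi_w$ entrywise. The set of these kernels is $\mathcal B_\epsilon$.

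Each $\pi\in\mathcal B_\epsilon$ is irreducible, and we denote its stationary distribution by $\mu^\pi$. Given a nonempty target $T\subseteq\mathcal S$, the goal is to compare

$$
p=\mu_w(T)\qquad\text{and}\qquad p_\epsilon=\max_{\pi\in\mathcal B_\epsilon}\mu^\pi(T).
$$

Azar, Broder, Karlin, Linial and Phillips [2] conjectured that $p_\epsilon\ge p^{1-\epsilon}$ for the simple random walk on any graph and any target vertex. A small example shows that some correction is needed.

**Example 1.2 (Stars).** Every walk on a star spends half of its time at the center. If the target is the center, then $p_\epsilon=p=1/2<p^{1-\epsilon}$. If the star has two leaves and the target is one of them, then $p=1/4$ and $p_\epsilon=(1+\epsilon)/4<p^{1-\epsilon}$.

Haslegrave, Sauerwald and Sylvester [5] observed that the literal statement is false, and amended it as follows.

**Conjecture 1.3 ([2], as amended in [5]).** In every graph and for every target vertex, $p_\epsilon\ge p^{1-\epsilon+\delta}$, where $\delta\to0$ as $p\to0$.

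**Related Literature.** Biased walks grew out of the study of imperfect random sources [1, 12]. For regular graphs, [2] obtains $p_\epsilon\ge p^{1-c\epsilon}$ with $c>0$ depending on the degree. Their strategy reweights the graph by a factor that decays geometrically in the distance to the target. The closest work to ours is [5]. It shows that a history-dependent controller can raise the probability of any finite-horizon event from $q$ to $q^{1-\epsilon}$. It also establishes the bound in Conjecture 1.3 with $\delta$ of order $\log d_{\max}/\log(1/p)$, which covers graphs of subpolynomial maximum degree $d_{\max}$. Hitting and cover times of such controlled walks are studied in [4, 5, 10]. We know of no earlier proof of Conjecture 1.3 for general graphs, nor of a determination of the optimal exponent.

Our method can be phrased in terms of robust Markov decision processes (MDPs) [6, 9]. Building on policy mirror descent [7], Li, Lan and Zhao [8] show that the robust state-action value function of an $(s,a)$-rectangular model can serve as first-order information. Their key observation is that its inner product with the direction to the optimum dominates the optimality gap, provided the states are aggregated with weights that change with the iterate. This yields linear convergence. The set $\mathcal B_\epsilon$ is an instance of the $\epsilon$-contamination sets with state-dependent contaminating distributions in [8, Section 5], although random walks on graphs are not discussed there.

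In Section 3 we use an update of the same form and, following them, seek a linear rate. Their rate depends on a distribution mismatch coefficient, which is not bounded over graphs, so the inequality that drives the convergence needs a new argument.

This paper makes three contributions.

First, we prove Conjecture 1.3 for all weighted graphs and all target sets (Theorem 3.2). The original inequality holds up to a factor $2^{-\epsilon}$, which is exact on stars. It holds with no correction whenever $p^{1-\epsilon}\le1/9$.

Second, for $\epsilon<1/2$ we show that the best guarantee over all graphs is of order $p^{1-\theta(\epsilon)}$, where

$$
\theta(\epsilon)=\min_{b>1}\ \frac{\log\big((1+\epsilon b)/(1-\epsilon)\big)}{\log b}\;>\;\epsilon. \tag{1.1}
$$

The lower and upper bounds agree up to constants depending only on $\epsilon$ (Theorems 4.2 and 4.3).

Finally, we extend the guarantees to the case where an adversary may distort the uncontrolled steps, up to a sharp threshold on the distortion (Theorem 5.1).

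Section 2 builds the auxiliary robust MDP and proves its structural properties. Section 3 analyzes mirror descent and settles the conjecture. Section 4 identifies the optimal exponent, Section 5 treats imperfect sources, and Section 6 lists remaining questions.

## 2 Structural Properties of an Auxiliary Robust MDP

We intend to improve the walk through many small policy updates, and these updates must preserve reversibility. Without it, no polynomial gain need be possible.

For example, take a cycle of length $n$ traversed clockwise with probability $0.9$, and let $\epsilon=0.1$. Every biased walk then moves clockwise with probability at least $0.81$. Its net stationary flow is the same on all edges, and hence at most $1/n$. At a vertex of largest mass $\mu_{\max}$ this gives $(0.81-0.19)\mu_{\max}\le1/n$.

The usual state-action value is not symmetric in the two ends of an edge, so an update along it can destroy reversibility. A suitable ambiguity set restores the symmetry.

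### 2.1 Structure of the Robust Values

The states are the vertices, and the actions at $x$ are its neighbors, so that a policy is a walk. The cost is $c(x)=1-\mathbf 1_T(x)$. The ambiguity set of the pair $(x,y)$ is

$$
\mathcal P_{x,y}=\Delta_{\{x,y\}}.
$$

Thus nature may execute or cancel a proposed move. The model is $(s,a)$-rectangular, and $\mathcal P_{x,y}=\mathcal P_{y,x}$. Unlike [8], we take the extreme over the ambiguity set in the direction that lowers the cost. For a policy $\pi$ and $\gamma\in(0,1]$, the robust Bellman equations are

$$
V(x)=\sum_y\pi(y|x)Q(x,y),\qquad Q(x,y)=c(x)+\gamma\,\ell(x,y),\qquad \ell(x,y)=\min\{V(x),V(y)\}. \tag{2.1}
$$

**Proposition 2.1.** Let $\pi$ be irreducible, and let $\tau$ be the hitting time of $T$ under $\pi$. Then (2.1) has a solution with $0\le V(x)\le\mathbb E_x\tau$. In particular, $V=0$ on $T$. The function $g=1-(1-\gamma)V$ takes values in $(0,1]$ and satisfies

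$$
g(x)-\gamma\sum_y\pi(y|x)\big(V(x)-V(y)\big)_+=\mathbf 1_T(x),\qquad\forall x\in\mathcal S. \tag{2.2}
$$

*Proof.* The map $\mathcal T$ that sends $V$ to $\sum_y\pi(y|\cdot)Q(\cdot,y)$ is monotone and continuous. Let $U(x)=\mathbb E_x\sum_{t<\tau}\gamma^t$. On $T$ we have $\mathcal TU=0=U$. Off $T$ we have $\mathcal TU(x)\le1+\gamma\sum_y\pi(y|x)U(y)=U(x)$. Hence the iterates $\mathcal T^n0$ increase to a fixed point $V\le U$.

The stated bounds follow from $U(x)\le\mathbb E_x\tau$ and $1-(1-\gamma)U(x)=\mathbb E_x\gamma^\tau>0$. Substituting $\ell(x,y)=V(x)-(V(x)-V(y))_+$ into (2.1) gives (2.2). ∎

From now on $V,Q,\ell,g$ refer to this solution. The function $\ell$ is symmetric and vanishes on every edge that meets $T$.

### 2.2 A Variational Inequality with Value-dependent Weights

We aggregate (2.2) over the states. For an edge $(x,y)$, name its endpoints $x^-,x^+$ so that $V(x^-)\le V(x^+)$.

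**Lemma 2.2.** Let $\pi=\pi_w$. For every function $d:\mathcal S\to\mathbb R$,

$$
\mathbb E_{\nu_w}\Big[d(x^-)g(x^-)+d(x^+)g(x^+)-\gamma\, d(x^+)\big(V(x^+)-V(x^-)\big)\Big]=2\sum_{x\in T}\mu_w(x)d(x). \tag{2.3}
$$

*Proof.* Multiplying (2.2) by $\mu_w(x)d(x)$ and summing over $x$ gives

$$
\mathbb E_{(x,y)\sim\nu_w}\big[d(x)g(x)-\gamma d(x)(V(x)-V(y))_+\big]=\sum_{x\in T}\mu_w(x)d(x).
$$

Since $\nu_w$ is symmetric, the same identity holds with $x$ and $y$ exchanged inside the expectation. Add the two. ∎

Take $\gamma=1$, so that $g\equiv1$. Constant weights $d\equiv1$ only give $\mathbb E_{\nu_w}|V(x)-V(y)|=2(1-p)$, which stays bounded as $p\to0$. As in [8], the useful weights are determined by the robust value of the current policy.

**Lemma 2.3.** Let $\pi=\pi_w$, $\gamma=1$ and $p=\mu_w(T)\le1/2$. Then

$$
\mathbb E_{\nu_w}\ell\ \ge\ 2\log\frac1{2p}-1+2p. \tag{2.4}
$$

Consequently, for each of the pairs $(\kappa,\bar p)=(2,\tfrac12)$ and $(\kappa,\bar p)=(1,\tfrac19)$,

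$$
\mathbb E_{\nu_w}\ell\ \ge\ \log\frac1{\kappa p}\qquad\text{whenever } p\le\bar p. \tag{2.5}
$$

*Proof.* Define

$$
\Phi(s)=\begin{cases}0,& s\le0,\\ s,&0\le s\le1,\\ 2e^{(s-1)/2}-1,& s\ge1.\end{cases}
$$

Then $\Phi(s)\ge\max\{s,0\}$. We claim that

$$
\Phi(r+\delta)+(1-\delta)\Phi(r)\ge r+\delta,\qquad\forall r\in\mathbb R,\ \delta\ge0. \tag{2.6}
$$

If $\delta\le1$ or $r\le0$, the second term on the left is nonnegative and the claim follows. Otherwise $r>0$ and $\delta=1+u$ with $u>0$, and (2.6) reads

$$
E(r):=2e^{(r+u)/2}-2-(r+u)-u\Phi(r)\ge0.
$$

For $0<r\le1$ we have $E(r)\ge(r+u)^2/4-ur\ge0$. For $r\ge1$,

$$
E'(r)=e^{(r-1)/2}\big(e^{(1+u)/2}-u\big)-1\ge0,
$$

because $e^s\ge2s$ gives $e^{(1+u)/2}\ge1+u$. This proves (2.6).

Now set $t=1+2\log(1/(2p))\ge1$, and apply Lemma 2.2 with $d(x)=\Phi(t-V(x))$. With $r=t-V(x^+)$ and $\delta=V(x^+)-V(x^-)$, the integrand in (2.3) is the left side of (2.6). Since $r+\delta=t-\ell(x,y)$, we obtain

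$$
t-\mathbb E_{\nu_w}\ell\le2p\,\Phi(t)=2-2p,
$$

which is (2.4).

To deduce (2.5), write $n=1/(2p)\ge1$. The right side of (2.4) equals $\log n+h(n)$, where $h(n)=\log n-1+1/n$ is nonnegative and nondecreasing on $[1,\infty)$. This handles the first pair. If $p\le1/9$, then $h(n)\ge h(9/2)>\log2$, since $\log(9/4)>0.81>7/9$. This handles the second. ∎

For a single target vertex without a loop, $\log(1/(2p))$ is the gap between $\log p$ and its unconstrained optimum $\log(1/2)$. Moreover, $\mathbb E_{\nu_w}\ell=\langle\ell,\nu_w-\nu^*\rangle$ for any distribution $\nu^*$ on the edges at the target. Thus (2.5) says that the first-order term dominates the optimality gap, with a constant independent of the graph.

## 3 Policy Mirror Descent for Biased Walks

We apply the robust policy mirror descent update of [8], with the Kullback–Leibler divergence, to the model of Section 2.

> **Algorithm 1.** Mirror descent for biased walks
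>
> **Input:** the walk $\pi_0=\pi_w$ and a stepsize $\eta>0$.
>
> **For** $k=0,1,\dots$, let $V_k,Q_k,\ell_k$ solve (2.1) for $\pi_k$ with $\gamma=1$, and set
> $$\pi_{k+1}(\cdot|x)=\operatorname*{argmin}_{r\in\Delta_{N(x)}}\ \eta\langle Q_k(x,\cdot),r\rangle+\mathrm{KL}\big(r\,\|\,\pi_k(\cdot|x)\big),\qquad\forall x\in\mathcal S.$$

The minimizer satisfies $\pi_{k+1}(y|x)\propto\pi_k(y|x)e^{-\eta\ell_k(x,y)}$. Since $\ell_k$ is symmetric, every iterate is reversible: $\pi_k=\pi_{w_k}$, where $w_0=w$ and $w_{k+1}=w_ke^{-\eta\ell_k}$. Write $p^{(k)}=\mu_{w_k}(T)$.

The next lemma bounds the bias that one update consumes and the progress that it makes.

**Lemma 3.1.** If $V_k\le\Lambda$, then

$$
\pi_{k+1}\ge\exp(-\eta e^{\eta\Lambda})\,\pi_k, \tag{3.1}
$$

$$
\log p^{(k+1)}\ge\log p^{(k)}+\eta e^{-\eta\Lambda}\,\mathbb E_{\nu_{w_k}}\ell_k. \tag{3.2}
$$

*Proof.* Put $D(x,y)=V_k(x)-\ell_k(x,y)=(V_k(x)-V_k(y))_+\in[0,\Lambda]$. Then

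$$
\frac{\pi_{k+1}(y|x)}{\pi_k(y|x)}=\frac{e^{\eta D(x,y)}}{\sum_z\pi_k(z|x)e^{\eta D(x,z)}}
\overset{(a)}{\ge}\frac1{1+\eta e^{\eta\Lambda}\sum_z\pi_k(z|x)D(x,z)}
\overset{(b)}{\ge}\frac1{1+\eta e^{\eta\Lambda}}.
$$

Here $(a)$ uses $1\le e^s\le1+se^s$ for $s\ge0$, and $(b)$ uses (2.2). This implies (3.1).

Since $\ell_k$ vanishes on the edges that meet $T$, we have $w_{k+1}(x)=w_k(x)$ for $x\in T$. Therefore

$$
\frac{p^{(k)}}{p^{(k+1)}}=\frac{|w_{k+1}|}{|w_k|}=\mathbb E_{\nu_{w_k}}e^{-\eta\ell_k}\le1-\eta e^{-\eta\Lambda}\,\mathbb E_{\nu_{w_k}}\ell_k,
$$

where we used $e^{-s}\le1-se^{-s}$. Taking logarithms gives (3.2). ∎

Over a total stepsize $t$, the retained fraction of the original walk is at least about $e^{-t}$, while the gap shrinks by a factor of about $e^{-t}$. The agreement of these two rates is the conjecture.

**Theorem 3.2.** For every connected weighted graph, every nonempty target $T$ and every $\epsilon\in(0,1)$,

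$$
p_\epsilon\ge2^{-\epsilon}p^{1-\epsilon}\qquad\text{and}\qquad p_\epsilon\ge\min\{p^{1-\epsilon},\,1/9\}. \tag{3.3}
$$

*Proof.* The set $\mathcal B_\epsilon$ is compact and consists of irreducible kernels. Hence the expected hitting times of $T$ are bounded over $\mathcal B_\epsilon$ by some $\Lambda<\infty$. Run Algorithm 1 for

$$
K=\left\lfloor\frac{\log(1/(1-\epsilon))}{\eta e^{\eta\Lambda}}\right\rfloor
$$

iterations. Whenever $\pi_k\in\mathcal B_\epsilon$, Proposition 2.1 gives $V_k\le\Lambda$, so Lemma 3.1 applies. By induction,

$$
\pi_k\ge\exp(-k\eta e^{\eta\Lambda})\pi_w\ge(1-\epsilon)\pi_w,\qquad k\le K.
$$

Thus all these iterates lie in $\mathcal B_\epsilon$, and $p^{(k)}\le p_\epsilon$.

Fix either pair $(\kappa,\bar p)$ of Lemma 2.3, and suppose that $p_\epsilon\le\bar p$. Then $f_k=\log(1/(\kappa p^{(k)}))$ is nonnegative for $k\le K$. Combining (2.5) with (3.2),

$$
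f_{k+1}\le(1-\eta e^{-\eta\Lambda})f_k\le\exp(-\eta e^{-\eta\Lambda})f_k,\qquad k<K.
$$

It follows that

$$
\log\frac1{\kappa p_\epsilon}\le f_K\le\exp(-K\eta e^{-\eta\Lambda})\log\frac1{\kappa p}.
$$

As $\eta\downarrow0$, the exponential factor tends to $1-\epsilon$. Including the case $p_\epsilon>\bar p$, we have shown

$$
p_\epsilon\ge\min\big\{\bar p,\ \kappa^{-1}(\kappa p)^{1-\epsilon}\big\}.
$$

The pair $(1,1/9)$ gives the second claim. The pair $(2,1/2)$ gives the first claim when $p\le1/2$. When $p>1/2$, the first claim follows from $p_\epsilon\ge p\ge2^{-\epsilon}p^{1-\epsilon}$. ∎

Theorem 3.2 proves Conjecture 1.3 with $\delta=\epsilon\log2/\log(1/p)$, and with $\delta=0$ once $p^{1-\epsilon}\le1/9$. By Example 1.2, the first inequality in (3.3) is an equality at the center of a star. The same example with $\epsilon\downarrow0$ shows that $1/9$ cannot be replaced by a constant above $1/4$.

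## 4 The Optimal Exponent

For small $p$, inequality (2.4) is stronger than what Theorem 3.2 used. In this section we find the exact order of $p_\epsilon$ in the worst case.

Fix $\epsilon\in(0,1/2)$ and put $\alpha=\epsilon/(1-\epsilon)\in(0,1)$, so that $(1+\epsilon b)/(1-\epsilon)=1+\alpha(1+b)$. The ratio in (1.1) tends to infinity as $b\downarrow1$. It tends to $1$ as $b\to\infty$, and it is below $1$ for large $b$. Hence the minimum $\theta=\theta(\epsilon)$ is attained, and $\theta<1$. Since $b^\alpha\le1+\alpha b$, we also have $\theta\ge\alpha>\epsilon$.

Let $q=1/\theta>1$. Substituting $b=z^q$ into (1.1) gives

$$
1+z^q-\frac{z-1}{\alpha}\ge0,\qquad\forall z\ge1. \tag{4.1}
$$

### 4.1 A Single Update with a Large Stepsize

We now spend the whole bias at once. Solve (2.1) for $\pi_w$ with $\gamma=1-\epsilon$, and use the linear form of the multiplicative update (compare [3]):

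$$
w'=wG,\qquad G(x,y)=1-\epsilon\,\ell(x,y)=\max\{g(x),g(y)\}.
$$

This is the reweighting idea of [2], with the robust value taking the place of the graph distance.

**Lemma 4.1.** We have $\pi_{w'}\in\mathcal B_\epsilon$ and $\mu_{w'}(T)=p/\mathbb E_{\nu_w}G$.

*Proof.* For $x\notin T$, equation (2.1) is equivalent to $g(x)=(1-\epsilon)\sum_y\pi_w(y|x)G(x,y)$. Hence

$$
\pi_{w'}(y|x)=(1-\epsilon)\,\pi_w(y|x)\,\frac{G(x,y)}{g(x)}\ge(1-\epsilon)\pi_w(y|x).
$$

For $x\in T$ we have $G(x,\cdot)=1$, so both the row of $x$ and its total weight are unchanged. Finally, $|w'|=|w|\,\mathbb E_{\nu_w}G$. ∎

**Theorem 4.2.** Let $\epsilon\in(0,1/2)$ and $c_0=(1+\alpha)^{q-1}-1$. For every connected weighted graph and every nonempty target,

$$
p_\epsilon\ \ge\ \frac{p^{\,1-\theta(\epsilon)}}{4+2/c_0}.
$$

*Proof.* Let $t=p^\theta$ and $\varphi(s)=(s^{q-1}-t^{q-1})_+$, and apply Lemma 2.2 with $d=\varphi\circ g$. On a given edge write $a=g(x^+)$, and note that $g(x^-)=G\ge a$. Since $\gamma(V(x^+)-V(x^-))=(G-a)/\alpha$, the lemma gives

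$$
\mathbb E_{\nu_w}H=2p\,\varphi(1)\le2p,\qquad H:=G\varphi(G)+a\varphi(a)-\frac{G-a}{\alpha}\varphi(a). \tag{4.2}
$$

We claim that on every edge

$$
H\ge c_0\,t^{q-1}\,G\,\mathbf 1\{G\ge4t\}. \tag{4.3}
$$

Suppose first that $a\le t$. Then $H=G\varphi(G)\ge0$. If moreover $G\ge4t$, then $\varphi(G)\ge(4^{q-1}-1)t^{q-1}\ge c_0t^{q-1}$.

Suppose next that $a>t$, and put $z=G/a\ge1$. Then $\varphi(G)=z^{q-1}\varphi(a)+(z^{q-1}-1)t^{q-1}$, so

$$
H=a\varphi(a)\Big[1+z^q-\frac{z-1}{\alpha}\Big]+G\,(z^{q-1}-1)\,t^{q-1}.
$$

Both terms are nonnegative by (4.1), so it remains to treat $G\ge4t$.

- If $z\ge1+\alpha$, the second term is at least $c_0t^{q-1}G$.
- If $z<1+\alpha$, the bracket is at least $z^q\ge z$, so the first term is at least $G\varphi(a)$. Since $z<2$, we have $a\ge2t$ and $\varphi(a)\ge(2^{q-1}-1)t^{q-1}\ge c_0t^{q-1}$.

This proves (4.3). Together with (4.2) and $p=t^q$, it yields

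$$
\mathbb E_{\nu_w}G\le4t+\frac{2p}{c_0t^{q-1}}=(4+2/c_0)\,p^\theta.
$$

The claim now follows from Lemma 4.1. ∎

### 4.2 Matching Examples

The exponent in Theorem 4.2 cannot be improved, even in the original setting of the conjecture.

**Theorem 4.3.** For each $\epsilon\in(0,1/2)$ there are a constant $C$ and a sequence of simple unweighted connected graphs, each with a single target vertex, such that $p\to0$ and $p_\epsilon\le C\,p^{\,1-\theta(\epsilon)}$.

*Proof.* Let $b>1$ attain the minimum in (1.1). For $k\ge2$, take layers $0,\dots,k$ of sizes $n_i=\lceil b^{i/2}\rceil$, and join every two vertices in consecutive layers. The target is the only vertex of layer $0$. Since $b^{i/2}\le n_i\le2b^{i/2}$, we have $p\to0$ as $k\to\infty$, and

$$
p=\frac{n_1}{2\sum_{i<k}n_in_{i+1}}\ge\frac{b-1}{8}\,b^{-k}. \tag{4.4}
$$

From a layer $1\le i\le k-1$, the simple random walk moves to layer $i+1$ with probability $b_i/(1+b_i)$, where

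$$
b_i=\frac{n_{i+1}}{n_{i-1}}\ge\frac{b}{1+b^{-(i-1)/2}}.
$$

Fix $\pi\in\mathcal B_\epsilon$, and let $F_i$ be its stationary flow from layer $i$ to layer $i+1$. By stationarity, the flow in the opposite direction is also $F_i$. Hence the target has mass $F_0$, and layer $i$ has mass $F_{i-1}+F_i$ for $1\le i\le k-1$. Definition 1.1 gives

$$
F_i\ge(1-\epsilon)\frac{b_i}{1+b_i}(F_{i-1}+F_i).
$$

Equivalently, $F_i\ge\rho(b_i)F_{i-1}$, where $\rho(s)=(1-\epsilon)s/(1+\epsilon s)$.

The function $\rho$ is increasing, and $\rho(us)\ge u\rho(s)$ for $u\in[0,1]$. By the choice of $b$, we have $\rho(b)=b^{1-\theta}$. Therefore

$$
1\ge F_{k-1}\ge F_0\,b^{(1-\theta)(k-1)}\prod_{j\ge0}\big(1+b^{-j/2}\big)^{-1}.
$$

The infinite product is positive. Hence $F_0\le C'b^{-(1-\theta)k}$ with $C'$ depending only on $\epsilon$, and (4.4) finishes the proof. ∎

For a concrete case, take $\epsilon=1/4$. The arithmetic–geometric mean inequality applied to $4,b/2,b/2$ gives $(4+b)/3\ge b^{2/3}$, with equality at $b=8$. Thus $\theta(1/4)=2/3$, and the optimal guarantee is of order $p^{1/3}$, against the conjectured $p^{3/4}$.

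Since $\theta(\epsilon)\ge\epsilon/(1-\epsilon)$ and $p_\epsilon$ is nondecreasing in $\epsilon$, Theorem 4.2 also gives $p_\epsilon\ge p^{o(1)}$ for $\epsilon\ge1/2$. The optimal exponent is therefore known for every $\epsilon$.

## 5 Biased Walks with an Imperfect Random Source

So far the uncontrolled steps have followed $\pi_w$ exactly. We now let an adversary, who sees the past and knows the controller's strategy, draw each uncontrolled step from any distribution in

$$
\mathcal R_x=\{r\in\Delta_{N(x)}:\ r\le\lambda\,\pi_w(\cdot|x)\},\qquad\lambda\ge1.
$$

The resulting process need not be reversible or Markov. Following [8], we freeze the worst-case kernel and compare with a good policy inside that fixed environment.

**Theorem 5.1.** Suppose that $\lambda(1-\epsilon)<1$, and let $\epsilon_0=1-\lambda(1-\epsilon)$. There is a deterministic strategy $x\mapsto\sigma(x)\in N(x)$ such that, for every adversary and every starting vertex, the walk $(X_t)$ satisfies

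$$
\liminf_{n\to\infty}\frac1n\sum_{t<n}\Pr(X_t\in T)\ \ge\ p_{\epsilon_0}\ \ge\ \tfrac12(2p)^{\lambda(1-\epsilon)}.
$$

*Proof.* For $\beta\in(0,1)$, let $U_\beta$ be the fixed point of the contraction

$$
U(x)\ \mapsto\ \mathbf 1_T(x)+\beta\Big[(1-\epsilon)\min_{r\in\mathcal R_x}\langle r,U\rangle+\epsilon\max_{y\in N(x)}U(y)\Big].
$$

Let the kernel $R_\beta$ attain the minima, and let the deterministic kernel $\sigma_\beta$ attain the maxima.

Choose $\pi'\in\mathcal B_{\epsilon_0}$ with $\mu^{\pi'}(T)=p_{\epsilon_0}$. Then $\pi'\ge\lambda(1-\epsilon)\pi_w\ge(1-\epsilon)R_\beta$. Hence $\pi'=(1-\epsilon)R_\beta+\epsilon B$ for a kernel $B$ that moves along edges, and so $U_\beta\ge\mathbf 1_T+\beta\pi'U_\beta$. On the other hand, for every stationary adversary $R$ we have $U_\beta\le\mathbf 1_T+\beta((1-\epsilon)R+\epsilon\sigma_\beta)U_\beta$. Iterating both inequalities,

$$
\sum_{t\ge0}\beta^t(\pi')^t\mathbf 1_T\ \le\ U_\beta\ \le\ \sum_{t\ge0}\beta^t\big((1-\epsilon)R+\epsilon\sigma_\beta\big)^t\mathbf 1_T.
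$$

There are finitely many deterministic strategies, so $\sigma_\beta$ equals a fixed $\sigma$ along some sequence $\beta\uparrow1$. Multiply by $1-\beta$ and pass to the limit along this sequence. Abel and Cesàro limits agree for finite Markov chains, so the first claimed inequality holds against every stationary adversary.

With $\sigma$ fixed, the adversary faces a finite MDP whose actions at $x$ are the vertices of the polytope $\mathcal R_x$. In a finite MDP, some stationary policy has average cost no larger than the lower limit of the expected average costs of any history-dependent randomized policy, from every state [11, Chapter 9]. The first inequality therefore holds against all adversaries. The second is Theorem 3.2. ∎

For $\epsilon<1/2$, the threshold $\lambda(1-\epsilon)=1$ is sharp. Suppose that $\lambda(1-\epsilon)>1$, and take a path on $n$ vertices with the target at one end. At every interior vertex, the adversary can make the walk move away from the target with probability at least $(1-\epsilon)\min\{1,\lambda/2\}>1/2$. The flow argument of Theorem 4.3 then makes the frequency of the target exponentially small in $n$, whereas $p=1/(2n-2)$.

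## 6 Concluding Remarks

We have proved the amended conjecture of Azar, Broder, Karlin, Linial and Phillips for all finite reversible chains, and determined the optimal exponent. The robust state-action value plays three roles in the argument. Its symmetry preserves reversibility, its Bellman equation limits the bias used by each update, and its weighted aggregate dominates the optimality gap. Three questions remain.

First, the largest constant that can replace $1/9$ in Theorem 3.2 lies between $1/9$ and $1/4$, and we have not tried to identify it.

Second, the graphs in Theorem 4.3 have unbounded degrees. We have not determined the optimal exponent under a prescribed degree bound.

Lastly, Theorem 5.1 spends part of the bias on cancelling the adversary. This reaches the correct threshold, but it need not give the best exponent below that threshold.
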